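# Exactly uniform random bistochastic matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Sinkhorn algorithm carries any ensemble of positive stochastic matrices into the Birkhoff polytope. Cappellini, Sommers, Bruzda and Życzkowski found an ensemble whose image is flat to second order at the center of the polytope. Here flatness is obtained in the entire polytope. For every size $N\ge3$ we construct an ensemble with independent columns whose image has a density bounded below, at every interior point, by an absolute constant times the uniform density. One rejection test, passed with probability tending to $e^{-5/2}$, makes the image exactly uniform. The test cannot be avoided by another choice of independent columns: for $N\ge3$ no such choice gives a density bounded away from both zero and infinity. In the unit-cost model of computation with real numbers, the construction yields an exactly uniform bistochastic matrix in $O(N^2)$ expected operations, which is the optimal order.

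## 1 Introduction

A square matrix of size $N$ is called *stochastic* if its columns are probability vectors, and *bistochastic* if its rows are as well. The bistochastic matrices form the Birkhoff polytope $\mathcal B_N$, whose center $B^\star$ has all entries equal to $1/N$. We use the upper left block of size $N-1$ as coordinates, write $dB$ for the Lebesgue measure in these coordinates, and put $\nu_N=\int_{\mathcal B_N}dB$. The *uniform*, or flat, measure is $dB/\nu_N$.

A uniform stochastic matrix is easy to draw, one column at a time. If its rows and columns are then normalized in turn, it converges to a bistochastic matrix by a theorem of Sinkhorn [2]. The limit, however, is not uniform.

Cappellini, Sommers, Bruzda and Życzkowski [1] asked which initial ensemble would make it so. They derived an integral formula for the density of the limit and applied it to independent Dirichlet columns. For $N=2$ the parameters $1/2$ and $1$ give the flat measure. For general $N$ the common parameter $s^\star=(N^2-2+\sqrt{N^4-4})/(2N^2)$ cancels the quadratic term in the expansion of the density at $B^\star$, but for $N\ge3$ the cubic term survives.

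Much has been learned about the flat measure by other methods. Canfield and McKay [3] found the asymptotics of $\nu_N$. Chatterjee, Diaconis and Sly [4] described the entries and singular values of a uniform bistochastic matrix, and Nguyen [5] proved the circular law. Concentration and scaling limits for Sinkhorn limits of random matrices are studied in [6, 7].

For generating uniform matrices, a Gibbs sampler is used in [4], and Markov chains for general polytopes give approximate samples in polynomial time [8, 9]. Exact samplers exist for *integer* matrices with given margins. They run in linear time for sparse tables [10], and in polynomial expected time for arbitrary margins according to the preprint [11]. We know of no published exact sampler for $\mathcal B_N$ whose cost is proportional to the number of entries.

In this work the local statement of [1] is replaced by three global ones.

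* For every $N\ge3$, an explicit ensemble with independent columns induces a density at least $c/\nu_N$ throughout the interior of $\mathcal B_N$, with $c>0$ independent of $N$. After one rejection test the induced measure is exactly flat (Theorem 1).
* For $N\ge3$, independent columns alone never induce the flat measure, even up to bounded factors (Theorem 2). This extends the negative result of [1] from Dirichlet columns to arbitrary ones.
* An exactly uniform matrix can be produced in $O(N^2)$ expected unit-cost operations on real numbers (Theorem 3).

The main new tool is a lower bound for the Jacobian of the Sinkhorn coordinates which factorizes over the columns.

Section 2 describes the algorithm, and Section 3 proves that it is exact. The obstruction for independent columns is established in Section 4, and operations are counted in Section 5. The Jacobian is computed in Appendix A, estimates for a single column are collected in Appendix B, and Appendix C bounds the number of Sinkhorn steps.

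## 2 How to reach the flat measure exactly?

### 2.1 Coordinates adapted to the Sinkhorn algorithm

We write $M_j$ for the $j$-th column of $M$, $|x|$ for the Euclidean norm, and $\operatorname{osc}u=\max_iu_i-\min_iu_i$. Logarithms and exponentials of vectors are taken entrywise. The letter $C$ denotes absolute constants. The Dirichlet distribution $\mathrm{Dir}(s)$ on probability vectors of length $N$ has density proportional to $\prod_ix_i^{s-1}$, and $\mathbb E_s$ is the corresponding mean.

Let $M$ be stochastic with positive entries. Sinkhorn's theorem [2] states that exactly one bistochastic matrix $B$ can be obtained by multiplying the rows and columns of $M$ by positive factors. The factors are unique up to a scalar, and alternating normalization converges to $B$. We write $B=\mathcal S(M)$. Thus there is a unique positive vector $a$ such that

$$
M_{ij}=\frac{a_iB_{ij}}{y_j},\qquad y_j=\sum_ia_iB_{ij},\qquad \sum_ia_i=N. \tag{1}
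$$

The matrix $I-B^{\mathsf T}B$ is the Laplacian of the complete graph with positive edge weights $(B^{\mathsf T}B)_{jl}$. Denote its eigenvalues by $0=\mu_0<\mu_1\le\dots\le\mu_{N-1}\le1$, and put

$$
Q=B^{\mathsf T}B-B^\star,\qquad D(B)=\det(I-Q)=\prod_{k=1}^{N-1}\mu_k. \tag{2}
$$

### 2.2 The initial ensemble and the rejection test

Let $N\ge3$ and $\rho=\exp(N^{-1/4})$. For a positive probability vector $x$ define $g(x)=N(x_1\cdots x_N)^{1/N}\in(0,1]$ and

$$
\Psi(x)=e^{3\rho^2|x|^2-3/N}\times
\begin{cases}1,& g(x)\ge\rho/4,\\ \rho^2/g(x)^2,& g(x)<\rho/4.\end{cases} \tag{3}
$$

The mean $Z=\mathbb E_1\Psi$ is finite because $2/N<1$. In the *tilted ensemble* the $N$ columns are independent, each with density $\Psi/Z$ with respect to $\mathrm{Dir}(1)$. In the coordinates (1) set

$$
w(a)=\max\{0,\,1-N^{1/4}\operatorname{osc}\ln a\},\qquad
A(M)=\frac{w(a)\prod_jy_j^N}{D(B)\prod_j\Psi(M_j)}. \tag{4}
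$$

> **Algorithm 1 (uniform bistochastic matrices)**
>
> 1) draw $M$ from the tilted ensemble;
> 2) accept $M$ with probability $A(M)$, otherwise return to 1);
> 3) output $\mathcal S(M)$.

Let $p_N=\mathbb E\,A(M)$ be the probability that one trial is accepted.

**Theorem 1.** *Let $N\ge3$.*

*(i) One has $0\le A\le1$, and the output of Algorithm 1 is exactly uniform in $\mathcal B_N$.*

*(ii) Without the test 2), the matrix $\mathcal S(M)$ has a density $P$ such that $P(B)\ge p_N/\nu_N$ at every interior point of $\mathcal B_N$.*

*(iii) One has $p_N>0$, and $p_N\to e^{-5/2}$ as $N\to\infty$. In particular $\inf_Np_N>0$.*

## 3 Probability density in the entire Birkhoff polytope

### 3.1 Joint distribution of the limit and the scaling factors

Put $\alpha=a/N$, and let $\pi(\alpha)$ be the density of $\mathrm{Dir}(N)$. If the columns of $M$ are independent and uniform, then $(B,\alpha)$ has the density

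$$
P_N^\star\,D(B)\,\pi(\alpha)\prod_jy_j^{-N},\qquad
P_N^\star=N^{N^2-1}\frac{\Gamma(N)^{2N}}{\Gamma(N^2)}. \tag{5}
$$

This is the formula of [1] before the scaling factors are integrated out. A short proof is given in Appendix A.

Since $\sum_jy_j=N$, the inequality of arithmetic and geometric means gives

$$
\prod_jy_j\le1. \tag{6}
$$

The obstacle to a lower bound is therefore $D(B)$, which tends to zero as $B$ approaches a block diagonal matrix.

### 3.2 A lower bound for the determinant

**Lemma 1.** *Every bistochastic matrix with positive entries satisfies*

$$
\frac1{D(B)}\le \prod_{j=1}^Ne^{3|B_j|^2-3/N}\prod_{j:\ g(B_j)<1/4}\frac1{g(B_j)^2}. \tag{7}
$$

*If $g(B_j)\ge1/4$ for all $j$, then the spectrum of $Q$ lies in $[0,15/16]$.*

*Proof.* Write $g_j=g(B_j)$ and order the columns so that $g_1\le\dots\le g_N$. The inequality of the means gives

$$
(B^{\mathsf T}B)_{jl}=\sum_iB_{ij}B_{il}\ge g_jg_l/N.
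$$

Fix $1\le k\le N-1$. As a quadratic form, $I-B^{\mathsf T}B$ dominates the Laplacian of the graph in which $1,\dots,k-1$ are isolated and all pairs among $k,\dots,N$ are joined with weight $g_k^2/N$. This Laplacian has $k$ zero eigenvalues, and its other eigenvalues equal $g_k^2(N-k+1)/N$. By the min–max principle,

$$
\mu_k\ge g_k^2\,\frac{N-k+1}{N}. \tag{8}
$$

The eigenvalues of $Q$ are $0$ and the numbers $1-\mu_k$ with $k\ge1$. So the case $k=1$ proves the second assertion.

Next, for $0<\mu\le1$,

$$
-\ln\mu\le3(1-\mu)+\ln^+\frac1{16\mu}. \tag{9}
$$

Indeed, $\ln16<45/16$ gives (9) for $\mu\le1/16$, and convexity of $-\ln\mu$ then gives it on $[1/16,1]$.

Let $b$ be the number of columns with $g_j<1/4$, and put $k'=\min\{k,b+1\}$. Using $\mu_k\ge\mu_{k'}$ and (8), we obtain

$$
\ln^+\frac1{16\mu_k}\le\ln^+\frac1{16g_{k'}^2}+\sum_{r=1}^{k'-1}\ln\Big(1+\frac1{N-r}\Big).
$$

Sum this over $k=1,\dots,N-1$. The first term vanishes for $k>b$. In the second, only indices $r\le b$ occur, each fewer than $N-r$ times, so its total is at most $b$. Together with (9) this yields

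$$
-\ln D(B)\le3\operatorname{Tr}Q+\sum_{j\le b}\ln\frac{e}{16g_j^2}.
$$

Since $\operatorname{Tr}Q=\sum_j(|B_j|^2-1/N)$ and $e<16$, inequality (7) follows. ∎

### 3.3 Proof of Theorem 1

Suppose that $w(a)>0$, so that $\max a_i<\rho\min a_i$. Each $y_j$ is a weighted mean of the $a_i$, and (1) gives

$$
\rho^{-1}M_{ij}\le B_{ij}\le\rho M_{ij}. \tag{10}
$$

Hence $|B_j|^2\le\rho^2|M_j|^2$ and $g(B_j)\ge g(M_j)/\rho$. In particular, $g(B_j)<1/4$ implies $g(M_j)<\rho/4$. The contribution of column $j$ to the right side of (7) is therefore at most $\Psi(M_j)$, and

$$
\max\Big\{\frac1{D(B)},\ e^{3\operatorname{Tr}Q}\Big\}\le\prod_j\Psi(M_j)\qquad\text{whenever }w(a)>0. \tag{11}
$$

With (6) this shows that $A\le1$.

In the tilted ensemble, the density of $(B,\alpha)$ is (5) multiplied by $Z^{-N}\prod_j\Psi(M_j)$. Multiplying also by $A(M)$, we find that on the event of acceptance $(B,\alpha)$ has the density

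$$
P_N^\star Z^{-N}\,w(N\alpha)\,\pi(\alpha).
$$

This does not depend on $B$, which proves (i). Integration gives

$$
p_N=\nu_NP_N^\star Z^{-N}\,\overline w,\qquad \overline w=\int w(N\alpha)\pi(\alpha)\,d\alpha>0. \tag{12}
$$

Omitting the factor $A\le1$ can only increase the joint density. Thus $P(B)\ge P_N^\star Z^{-N}\overline w=p_N/\nu_N$, which is (ii).

For (iii) we use the theorem of Canfield and McKay [3, Lemma 1 and Theorem 2],

$$
\nu_N=N^{N-N^2}(2\pi)^{1/2-N}\exp\{N^2+\tfrac13+o(1)\}.
$$

Stirling's formula gives

$$
P_N^\star=N^{N^2-N}(2\pi)^{N-1/2}\exp\{-N^2+\tfrac16+o(1)\},
$$

so $\nu_NP_N^\star\to e^{1/2}$. Lemma 3(d) in Appendix B shows that $Z^N\to e^3$ and $\overline w\to1$. By (12), $p_N\to e^{-5/2}$. ∎

## 4 Independent columns do not suffice for $N\ge3$

The rejection test correlates the columns of $M$. For $N=2$ no correlation is needed [1], but this size is the only exception.

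**Theorem 2.** *Let $N\ge3$, and let $M$ be a random stochastic matrix with positive entries and independent columns, of arbitrary and possibly different distributions. Then $\mathcal S(M)$ cannot have a density lying almost everywhere between two positive finite constants. In particular it is not uniform.*

Allowing zero entries would not help, since they survive every normalization and put the limit on the boundary of $\mathcal B_N$.

*Proof.* Suppose that such a density exists. For a real matrix $t$ with zero row and column sums, (1) gives $\prod_{il}B_{il}^{t_{il}}=\prod_{il}M_{il}^{t_{il}}$. By independence,

$$
F(t):=\mathbb E\prod_{il}B_{il}^{t_{il}}=\prod_l\mathbb E\prod_iM_{il}^{t_{il}}, \tag{13}
$$

where every factor lies in $(0,\infty]$. By our assumption, $F(t)$ is finite exactly when $\int\prod_{il} B_{il}^{t_{il}}\,dB$ is finite.

Let $v_j$ be the $j$-th column of $I-B^\star$, and consider

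$$
t^{(j)}=Nv_jv_j^{\mathsf T}\quad(1\le j\le N),\qquad t^\circ=(N-1)(I-B^\star).
$$

All these matrices have zero row and column sums, and $t^{(j)}$ has the same $j$-th column as $t^\circ$. By (13), if every $F(t^{(j)})$ is finite, then so is $F(t^\circ)$. We show that this implication fails.

*Each $F(t^{(j)})$ is finite.* Permutations of rows and columns preserve $dB$, so take $j=1$. The only negative entries of $t^{(1)}$ are the off-diagonal entries of the first row and column. Hence the integrand is at most

$$
\prod_{l\ge2}(B_{1l}B_{l1})^{1/N-1}.
$$

The coordinates outside the first row and column range over a subset of a unit cube. For fixed $z=1-B_{11}$, the rest of the first row gives a Dirichlet integral equal to a finite constant times $z^{-1/N}$, and so does the rest of the first column. It remains to note that $\int_0^1z^{-2/N}dz<\infty$ for $N\ge3$.

*The mean $F(t^\circ)$ is infinite.* Let $\mathcal K\subset\mathcal B_N$ consist of the matrices with all entries in $[\frac3{4N},\frac5{4N}]$, and put $d=(N-1)^2$. The sets

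$$
\mathcal K_r=(1-2^{-r})I+2^{-r}\mathcal K,\qquad r\ge1,
$$

are disjoint, as the entry $B_{12}$ shows, and have volumes $2^{-rd}\operatorname{vol}\mathcal K$. On $\mathcal K_r$ the diagonal entries are at least $1/2$, and their positive exponents sum to $d$. The other entries are at most $2^{-r}$, and their negative exponents sum to $-d$. Each $\mathcal K_r$ therefore contributes at least $2^{-d}\operatorname{vol}\mathcal K>0$ to the integral, which diverges. ∎

## 5 Estimation of the number of operations

As written, Algorithm 1 involves an infinite iteration and a determinant of size $N$. We now implement it in finite time without changing the output distribution. An *operation* means an arithmetic operation, a comparison, an integer part, an exponential or a logarithm of real numbers, or the drawing of a uniform number from $[0,1]$.

**Theorem 3.** *For every $N\ge2$, an exactly uniform element of $\mathcal B_N$ can be generated by a procedure which stops almost surely and uses at most $CN^2$ operations on average.*

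The order $N^2$ is needed just to write the output. Finitely many sizes can be handled by rejection from the unit cube, so in the proof we assume that $N$ is large. The trials are independent and their mean number is $1/p_N\le C$. By Wald's identity, it suffices to bound the mean cost of one trial, including the output step if the trial is accepted. Drawing $M$ costs $O(N^2)$ on average, by Lemma 3(a).

### 5.1 Approximations with a guaranteed error

For $u\in\mathbb R^N$ let $S(u)_{ij}=e^{u_i}M_{ij}/\sum_ke^{u_k}M_{kj}$, and let $r(u)$ be the vector of row sums of $S(u)$. The Sinkhorn iteration is

$$
u^{(0)}=0,\qquad u^{(n+1)}=\Pi(u^{(n)}),\qquad \Pi(u)=u-\ln r(u). \tag{14}
$$

One step costs $O(N^2)$. The vector $u^*=-\ln a$ is a fixed point, and $S(u^*)=B$. Put

$$
m_j=\min_iM_{ij},\qquad\Lambda=\max_{j\ne l}(m_jm_l)^{-1/2}\ge N,\qquad\varepsilon_k=N^{-10}2^{-k},
$$

and let $n_k$ be the first $n$ with $\Lambda\operatorname{osc}\ln r(u^{(n)})\le\varepsilon_k$. The next lemma is proved in Appendix C.

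**Lemma 2.** *One has $\operatorname{osc}(u^{(n_k)}-u^*)\le\varepsilon_k$. If $M$ is drawn from the tilted ensemble and a random index $K$ satisfies $\mathbb E[K\mid M]\le C\ln\Lambda$, then $\mathbb E\,n_K=O(1)$ as $N\to\infty$.*

At *stage $k$* we take $u=u^{(n_k)}$ and form, in $O(N^2)$ operations, the matrix $\widetilde B=S(u)$, the vector $\widetilde a\propto e^{-u}$ with sum $N$, and $\widetilde y=\widetilde B^{\mathsf T}\widetilde a$. The entries of $\widetilde B$ and $\widetilde a$ are within a factor $e^{\varepsilon_k}$ of the true ones, and those of $\widetilde y$ are within a factor $e^{2\varepsilon_k}$.

The iteration (14) is run only once per trial, as far as needed. Its mean cost is therefore $O(N^2)$ provided that the highest stage $K$ used satisfies the hypothesis of Lemma 2. We check this below, while counting all the other operations.

We shall use the principle of the series method [12]. To compare a number with an independent random variable whose density is at most one, we refine the approximation until the answer is certain. If stage $k$ has a guaranteed error $\eta_k$, the comparison remains open after that stage with probability at most $2\eta_k$.

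### 5.2 The rejection test

Call $M$ *regular* if $g(M_j)\ge\rho/4$ for all $j$. This is checked in $O(N^2)$ operations.

**Irregular matrices.** By (6) and (11),

$$
A=w(a)\min\{1,e^{R}\},\qquad R=N\sum_j\ln y_j-\ln D(B)-\sum_j\ln\Psi(M_j). \tag{15}
$$

By the matrix–tree theorem, $D(B)/N$ is the sum, over spanning trees, of the products of the edge weights $(B^{\mathsf T}B)_{jl}$. Replacing $B$ by $\widetilde B$ changes this sum by a factor at most $e^{2N\varepsilon_k}$. The new sum is a Laplacian minor, computable in $O(N^3)$ operations. Stage $k$ thus gives $R$, $w$ and $A$ with errors at most $CN^2\varepsilon_k$.

Given $M$, the comparison of $A$ with a uniform variable uses $O(1)$ stages and $O(N^3)$ operations on average. By Lemma 3(c), irregular matrices have probability $O(1/N)$, so they contribute $O(N^2)$.

**Regular matrices.** Here we split the test into independent factors, as in the factorized Metropolis filter [13]. Define $A_1$ by (15) with $-\ln D(B)$ replaced by $3\operatorname{Tr}Q=3(\sum_{ij}B_{ij}^2-1)$. Stage $k$ gives $A_1$ with error $CN^2\varepsilon_k$ in $O(N^2)$ operations. We first perform a test with success probability $A_1$, which takes $O(1)$ stages on average.

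If it succeeds, then $w(a)>0$. By (10) and Lemma 1, the spectrum of $Q$ lies in $[0,15/16]$. Put $f(\lambda)=3\lambda+\ln(1-\lambda)$. On this interval $0\le f(\lambda)\le2\lambda$, the lower bound being (9). By (2), (6) and (11),

$$
A=A_1\prod_je^{-\xi_j},\qquad \xi_j=f(Q)_{jj}=2Q_{jj}-\sum_{n\ge2}\frac{(Q^n)_{jj}}n, \tag{16}
$$

and $0\le\xi_j\le\sigma_j:=2\rho^2|M_j|^2$. We draw independent exponential variables $V_j$ of mean one and accept if $V_j>\xi_j$ for all $j$. The overall acceptance probability is then exactly $A$.

A column with $V_j>\sigma_j$ needs no further work. For the other columns, at stage $k$ we truncate (16) at $n=k$ and replace $Q$ by $\widetilde Q=\widetilde B^{\mathsf T}\widetilde B-B^\star$. This needs only products of matrices with vectors, and costs $O(kN^2)$ per column.

The omitted tail is at most $16(15/16)^kQ_{jj}$. Since $|\widetilde B_{ij}-B_{ij}|\le(e^{\varepsilon_k}-1)B_{ij}$ and $B$ has operator norm one, we have $\|\widetilde Q-Q\|\le3\varepsilon_k$. Consequently

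$$
\|\widetilde Q^n-Q^n\|\le3\varepsilon_k\,n\,(31/32)^{n-1}.
$$

As $\sigma_j\ge\max\{Q_{jj},1/N\}$, the total error is at most $C\sigma_j(15/16)^k$.

Column $j$ therefore reaches stage $k\ge1$ with conditional probability at most $C\sigma_j(15/16)^k$. Given $M$, the mean cost is $O(N^2\sum_j\sigma_j)$, and $\mathbb E\sum_j\sigma_j\le C$ by Lemma 3(b). Since $\sum_j\sigma_j\le CN$ always, the highest stage used has conditional mean at most $C\ln N\le C\ln\Lambda$.

### 5.3 An exact output after finitely many steps

After acceptance, $B$ is uniform but is known only approximately. We locate it in a Whitney-type decomposition of the polytope into cubes, and then draw a fresh point of its cube.

Let $h_\ell=N^{-8}2^{-\ell}$ for $\ell\ge0$, and draw an independent uniform $\zeta\in[0,h_0)$. The points $\zeta+h_\ell\mathbb Z$ on each axis divide $\mathbb R^{(N-1)^2}$ into half-open cubes of level $\ell$. These partitions are nested.

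> **Algorithm 2 (finite replacement for step 3)**
>
> 1) for $\ell=0,1,\dots$, find the cube of level $\ell$ containing $B$, using stages $\ell+1,\ell+2,\dots$ until it is certain;
> 2) stop at the first $\ell$ for which this cube lies in $\mathcal B_N$;
> 3) output a uniform point of this cube, completed to a bistochastic matrix.

For fixed $\zeta$, the maximal cubes contained in $\mathcal B_N$ are disjoint and cover its interior. The algorithm selects the one containing $B$. Given that cube, $B$ is uniform in it, so the output has the same distribution as $B$.

Inclusion of a cube in $\mathcal B_N$ is checked by minimizing each of the $N^2$ entries over the cube. Together these affine functions have $O(N^2)$ nonzero coefficients, so the check costs $O(N^2)$.

Stage $k$ determines the cube of level $\ell$ unless a coordinate of $\widetilde B$ is within $2\varepsilon_k$ of a grid point. Given $M$, this has probability at most $4N^2\varepsilon_k/h_\ell=4\cdot2^{\ell-k}$. So each level takes $O(1)$ stages on average.

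Within a cube of level $\ell$, every matrix entry varies by at most $N^2h_\ell$. By (10), all entries of $B$ are at least $m/\rho$, where $m=\min_jm_j$. The last level is thus at most

$$
\bar\ell=1+\log_2^+(\rho N^{-6}/m).
$$

Lemma 3(b) gives $\mathbb E\,m^{-3/4}\le CN^{11/4}$, whence

$$
\mathbb E\,\bar\ell\le1+CN^{-9/2}\,\mathbb E\,m^{-3/4}\le C.
$$

The mean cost of Algorithm 2 is therefore $O(N^2)$. Its highest stage has conditional mean at most $C\bar\ell\le C\ln\Lambda$, because $1/m\le\Lambda^2$. This verifies the hypothesis of Lemma 2 for the whole trial and proves Theorem 3. ∎

## 6 Concluding remarks

The search begun in [1] for an initial ensemble giving the flat measure has the following outcome. Independent columns achieve it for $N=2$ and for no larger size. For every larger size, independent columns followed by one test achieve it, and the mean number of trials is bounded.

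Theorem 1(ii) also gives a comparison principle: a measurable set $E\subset\mathcal B_N$ has uniform measure at most $C\Pr[\mathcal S(M)\in E]$, where $M$ is drawn from the tilted ensemble. By contrast, the comparison with unscaled exponential entries in [4, eq. (2.8)] loses a factor $N^{4N}$.

The constants have not been optimized, and we make no claim about practical speed for moderate $N$. Theorem 3 counts operations on real numbers and does not address bit complexity.

## Appendix A

Here we prove (5). For a positive vector $\alpha$, let $\Phi_\alpha$ act on each column of a stochastic matrix by $x_i\mapsto\alpha_ix_i/\sum_k\alpha_kx_k$. By (1), the map $(\alpha,B)\mapsto\Phi_\alpha(B)$ is a smooth bijection from positive probability vectors and positive bistochastic matrices onto positive stochastic matrices.

On the simplex, $dx/\prod_ix_i$ is the Lebesgue measure in the variables $\ln(x_i/x_N)$, and in these variables $\Phi_\alpha$ is a translation. Hence the Jacobian of $\Phi_\alpha$ at $B$ equals

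$$
\prod_{ij}\frac{M_{ij}}{B_{ij}}=N^{N^2}\prod_i\alpha_i^N\prod_jy_j^{-N}.
$$

Parametrize the probability vectors near $\alpha$ by normalizing $(\alpha_ie^{v_i})_i$, with $v_N=0$. Then $dv=d\alpha/\prod_i\alpha_i$ and $\Phi_{\alpha e^v}=\Phi_\alpha\circ\Phi_{e^v}$. It remains to find the Jacobian of $(v,B)\mapsto\Phi_{e^v}(B)$ at $v=0$.

On stochastic matrices, take as coordinates the upper left block and the first $N-1$ row sums. This change of variables has determinant one. At $v=0$, the derivative in $B$ is the identity on the block and zero on the row sums. The derivative of the $i$-th row sum in $v_k$ is $(I-BB^{\mathsf T})_{ik}$. The Jacobian is thus a principal minor of order $N-1$ of the Laplacian $I-BB^{\mathsf T}$. It equals $D(B)/N$ by the matrix–tree theorem, since $BB^{\mathsf T}$ and $B^{\mathsf T}B$ have the same spectrum. Altogether,

$$
dM=N^{N^2-1}D(B)\prod_i\alpha_i^{N-1}\prod_jy_j^{-N}\,d\alpha\,dB.
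$$

Uniform stochastic matrices have density $\Gamma(N)^N$, and $\pi(\alpha)=\Gamma(N^2)\Gamma(N)^{-N}\prod_i\alpha_i^{N-1}$. This gives (5).

## Appendix B

Call a quantity *negligible* if it is $O(N^{-q})$ for every fixed $q$. We use the following standard fact.

$(*)$ Let $Y_1,\dots,Y_N$ be independent and identically distributed, with each absolute moment bounded uniformly in $N$. Then their average deviates from its mean by more than $N^{-2/5}$ with negligible probability.

Indeed, the central moment of order $2k$ of the average is $O(N^{-k})$, and Markov's inequality applies.

**Lemma 3.** *Let $x$ be a column of the tilted ensemble, and put $s=1-2/N$.*

*(a) The density of $x$ with respect to $\mathrm{Dir}(s)$ is at most $C$, and $x$ can be drawn in $O(N)$ expected operations.*

*(b) Each positive moment of $Nx_1$ is bounded uniformly in $N$. For $N\ge10$, also $\mathbb E\,x_1^{-3/4}\le CN^{3/4}$.*

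*(c) The probability that $g(x)<\rho/4$ is negligible.*

*(d) As $N\to\infty$, one has $Z^N\to e^3$ and $\overline w\to1$.*

*Proof.* (a) The density of $\mathrm{Dir}(s)$ with respect to $\mathrm{Dir}(1)$ is $g^{-2}/G$, where

$$
G=\mathbb E_1g^{-2}=\frac{(N-1)(N-2)}{N^2}\,\Gamma(1-2/N)^N\le C.
$$

Moreover $1\le\Psi\le Hg^{-2}$ with $H=\rho^2e^{3\rho^2}\le C$. The density in question is therefore at most $GH$.

To draw $x$, propose a vector from $\mathrm{Dir}(s)$ and keep it with probability $\Psi g^2/H$. This succeeds with probability $Z/(GH)\ge1/C$. A proposal is obtained by normalizing $N$ independent gamma variables $X_i$ of shape $s\in[1/3,1)$, each generated in $O(1)$ expected operations [12, Chapter IX].

(b) Use (a) and the formula

$$
\mathbb E_sx_1^t=\frac{\Gamma(s+t)\,\Gamma(N-2)}{\Gamma(s)\,\Gamma(N-2+t)},\qquad t>-s,
$$

noting that $s\ge4/5$ for $N\ge10$.

(c) Under $\mathrm{Dir}(s)$ we have $\ln g=\frac1N\sum_i\ln X_i-\ln\big(\frac1N\sum_iX_i\big)$. Here $\mathbb EX_1\to1$ and $\mathbb E\ln X_1\to-\gamma$, where $\gamma$ is Euler's constant. Since $\ln(\rho/4)\to-\ln4<-\gamma$, fact $(*)$ proves the claim under $\mathrm{Dir}(s)$. Part (a) transfers it to $x$.

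(d) The difference between $Z$ and $\mathbb E_1e^{3\rho^2|x|^2-3/N}$ is at most $GH$ times the $\mathrm{Dir}(s)$-probability of $g<\rho/4$, so it is negligible. The exponent is bounded, $\mathbb E_1|x|^2=2/(N+1)$, and $\mathbb E_1|x|^4\le N^2\,\mathbb E_1x_1^4=O(N^{-2})$. Thus

$$
Z=1+\frac{6\rho^2-3}N+O(N^{-2}),
$$

and $Z^N\to e^3$.

Under $\mathrm{Dir}(N)$, the $\alpha_i$ are proportional to independent averages of $N$ exponential variables. By $(*)$, $\operatorname{osc}\ln\alpha\le3N^{-2/5}$ outside an event of negligible probability. Hence $\overline w\to1$. ∎

## Appendix C

Here we prove Lemma 2. Put $d_n=\operatorname{osc}\ln r(u^{(n)})=\operatorname{osc}(u^{(n+1)}-u^{(n)})$.

**A bound for all matrices.** Birkhoff's theorem [14], applied to matrix scaling in [15], states the following. For a positive matrix $M$, the map $u\mapsto\ln(Me^u)$ is Lipschitz in the seminorm $\operatorname{osc}$ with constant

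$$
\frac{\sqrt\Theta-1}{\sqrt\Theta+1},\qquad\Theta=\max_{i,j,k,l}\frac{M_{ij}M_{kl}}{M_{il}M_{kj}}.
$$

Up to signs, $\Pi$ is the composition of these maps for $M^{\mathsf T}$ and $M$. As $\Theta\le\Lambda^2$, its Lipschitz constant is at most $1-1/\Lambda$. Hence $\operatorname{osc}(u^{(n)}-u^*)\le\Lambda d_n$, which is the first assertion.

The row sums of $M$ lie between $\max_jm_j\ge1/\Lambda$ and $N\le\Lambda$, so $d_0\le2\ln\Lambda\le\Lambda$. It follows that $d_n\le\Lambda e^{-n/\Lambda}$ and

$$
n_k\le C\Lambda(k+\ln\Lambda). \tag{17}
$$

Lemma 3(b) gives $\mathbb E\,m_j^{-3/4}\le CN^{7/4}$. By independence of the columns,

$$
\mathbb E\,\Lambda^{3/2}\le\sum_{j\ne l}\mathbb E\,m_j^{-3/4}\;\mathbb E\,m_l^{-3/4}\le CN^6. \tag{18}
$$

**A bound for typical matrices.** Let $\delta=N^{-1/3}$, and let $\mathcal E$ be the event that

$$
|r_i(0)-1|\le\delta,\qquad N(MM^{\mathsf T})_{il}\ge1-\delta\qquad\text{for all }i,l.
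$$

Both $r_i(0)$ and $N(MM^{\mathsf T})_{il}$ are averages over independent columns, and $(*)$ applies by Lemma 3(b). By symmetry, $r_i(0)$ has mean one. The mean of $N(MM^{\mathsf T})_{il}$ is at least one for $i=l$, and equals $\frac N{N-1}(1-\mathbb E|x|^2)\ge1-C/N$ otherwise. So $\Pr(\mathcal E^c)$ is negligible.

The derivative of $\Pi$ is the matrix

$$
\frac{\partial\Pi_i}{\partial u_l}=\frac{\sum_jS(u)_{ij}S(u)_{lj}}{r_i(u)},
$$

whose rows sum to one. On $\mathcal E$, and for $\operatorname{osc}u\le6\delta$, its entries are at least

$$
e^{-18\delta}\frac{1-\delta}{N(1+\delta)}\ge\frac{1-20\delta}N.
$$

Thus $\Pi$ has Lipschitz constant at most $20\delta$ on the convex set $\{\operatorname{osc}u\le6\delta\}$. For large $N$ we have $20\delta\le N^{-1/6}\le1/2$ and $\operatorname{osc}\Pi(0)\le3\delta$, so this set is mapped into itself. Therefore $d_n\le N^{-n/6}$ on $\mathcal E$, and there

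$$
n_k\le C\,\frac{k+\ln\Lambda}{\ln N}. \tag{19}
$$

**The mean number of steps.** Condition on $M$, and use (19) on $\mathcal E$ and (17) on its complement. This gives

$$
\mathbb E\,n_K\le C\,\frac{\mathbb E\ln\Lambda}{\ln N}+C\,\mathbb E\big[\mathbf 1_{\mathcal E^c}\Lambda\ln\Lambda\big].
$$

The first term is bounded, by (18) and Jensen's inequality. Since $\Lambda\ln\Lambda\le C\Lambda^{5/4}$, Hölder's inequality bounds the second by $C(\mathbb E\Lambda^{3/2})^{5/6}\Pr(\mathcal E^c)^{1/6}$, which is negligible. ∎

## References

[1] V. Cappellini, H.-J. Sommers, W. Bruzda and K. Życzkowski, Random bistochastic matrices, *J. Phys. A* **42** (2009) 365209; arXiv:0711.3345.

[2] R. Sinkhorn, A relationship between arbitrary positive matrices and doubly stochastic matrices, *Ann. Math. Statist.* **35** (1964) 876–879.

[3] E. R. Canfield and B. D. McKay, The asymptotic volume of the Birkhoff polytope, *Online J. Anal. Comb.* **4** (2009); arXiv:0705.2422.

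[4] S. Chatterjee, P. Diaconis and A. Sly, Properties of uniform doubly stochastic matrices, arXiv:1010.6136.

[5] H. H. Nguyen, Random doubly stochastic matrices: the circular law, *Ann. Probab.* **42** (2014) 1161–1196.

[6] B. Landa, Scaling positive random matrices: concentration and asymptotic convergence, arXiv:2012.06393.

[7] D. Duan, H. Lyu and W. Powell, Scaling limit of Sinkhorn-rescaled random matrices via stability of static Schrödinger bridges, arXiv:2604.23461.

[8] O. Mangoubi and N. K. Vishnoi, Sampling from log-concave distributions with infinity-distance guarantees, arXiv:2111.04089.

[9] A. Gu, B. Shi, K. Tian and H. Yang, Polytope sampling at the speed of isoperimetry, arXiv:2610.23775.

[10] A. Arman, P. Gao and N. Wormald, Linear-time uniform generation of random sparse contingency tables with specified marginals, arXiv:2104.09413.

[11] OpenAI, Exact uniform sampling of contingency tables with arbitrary margins, preprint (2026), github.com/openai/math.

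[12] L. Devroye, *Non-Uniform Random Variate Generation*, Springer, New York, 1986.

[13] M. Michel, S. C. Kapfer and W. Krauth, Generalized event-chain Monte Carlo: constructing rejection-free global-balance algorithms from infinitesimal steps, *J. Chem. Phys.* **140** (2014) 054116.

[14] G. Birkhoff, Extensions of Jentzsch's theorem, *Trans. Amer. Math. Soc.* **85** (1957) 219–227.

[15] J. Franklin and J. Lorenz, On the scaling of multidimensional matrices, *Linear Algebra Appl.* **114/115** (1989) 717–735.
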